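# Sharp Thresholds for the Presence and Age Dependence of a Genetic Effect in Gaussian Mixtures of Varying Coefficient Regressions with Extra Components

Claude

*Autonomous unpublished manuscript*

**Summary:** Sparse fits of a finite mixture of varying coefficient regressions (FM-VCR) are used to conclude that a genetic variant has no effect in a hidden subpopulation, or that its effect changes with age. The supporting theory treats the number of subpopulations as known. We determine what can be concluded when a model with $C$ well-separated components must be told apart from models with up to $K>C$ components. We assume Gaussian components, proportions bounded below, parameter functions of Hölder smoothness $s>1$, and one variant with allele frequency $p$, where $np\to\infty$. With $m=K-C+1$, the smallest effect that can be ruled out has the order of the median of $(np)^{-1/4}$, $n^{-2s/(8ms+1)}$ and $(np^2)^{-1/4}$. Over a polynomial range of frequencies, this threshold does not depend on $p$ and is set by the individuals who do not carry the allele. The smallest age dependence that can be distinguished from constant regression coefficients, with varying proportions and variances, obeys the same formula with middle term $n^{-1/(4m)}$. If the competing models may also have varying intercepts, the second formula remains exact outside a window of frequencies, in which the two formulas give lower and upper bounds.

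**Keywords:** minimax testing, over-fitted mixtures, rare variants, variable selection, varying coefficients

## 1. Introduction

FM-VCR models (Huang et al., 2018) describe a population of hidden groups whose sizes and regression coefficients both change with an index variable such as age. Khalili et al. (2023) introduced a penalized local-kernel likelihood for these models and proved sparsity and oracle properties when the mixture order is known. Their tuning conditions correspond to a detection level just above $n^{-2/5}$. In a study of osteocalcin (OCN), they found an age-dependent effect of a single-nucleotide polymorphism (SNP) in one subpopulation, and selected no covariate in the other.

Two features of that analysis lie outside the theory. First, the order was chosen from the data. Data can bound a mixture order from below but not from above (Donoho, 1988), and the authors leave over-fitted models as an open topic. Second, most covariates were genotypes, and their Example 2 shows by simulation that selection deteriorates as the allele becomes rare. It is natural to ask how far the guarantees can be extended to cover both features.

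We answer this question with lower bounds that apply to every procedure, and with matching upper bounds. For Gaussian models with one SNP, smooth parameter functions and proportions bounded below, Theorem 2 gives the exact order of the smallest effect that can be ruled out at a well-separated model when extra components are allowed. Theorem 3 does the same for age dependence, apart from a window of frequencies when intercepts are unrestricted. Both thresholds have three regimes, each governed by a different genotype class. The lower bounds need no special coincidence among the true parameters.

The closest earlier results concern constant coefficients and a fixed design. The exponents $1/4$ and $1/8$ for one extra component go back to Chen (1995) and Chen and Chen (2003), and appear for normal regressions in Kasahara and Shimotsu (2015). Ho and Nguyen (2016) related higher exponents to a polynomial system, whose order was determined by Zhang and Zhang (2026); see also Nguyen et al. (2026). Khalili et al. (2026) study feature selection in over-specified mixtures of regressions. For varying coefficients, Zhao et al. (2026) test constancy at a given order, with the aim of separating a changing effect from a changing composition. That confounding is an old theme in demography (Vaupel and Yashin, 1985). To our knowledge, neither threshold obtained here was known.

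We borrow four tools:

- the rigidity theorem of Zhang and Zhang (2026);
- random-sign priors and quadratic tests (Ingster and Suslina, 2003);
- the exchange of labels between the levels of a binary covariate (Hennig, 2000; Grün and Leisch, 2008);
- comparison of variances across genotypes (Struchalin et al., 2010).

The usual Gauss–Hermite construction (Wu and Yang, 2020) supplies one fixed mixture that imitates a normal law. Our lower bounds need imitations with errors of both signs, and imitations that follow a moving mean while their own means stay fixed. We construct both for every order. Our upper bound rests on showing that the leading error of an imitation can change sign only where its components nearly merge.

## 2. Sparse FM-VCR models with a genotype covariate

We observe $n$ independent copies of $(U,X,Y)$. As in Example 2 of Khalili et al. (2023), the index $U$ is uniform on $[0,1]$ and the genotype $X\sim\mathrm{Binomial}(2,p)$ is independent of $U$. The frequency $p\in(0,1/2]$ is known and may depend on $n$. Further covariates are discussed in Remark 1 of Appendix C.

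Let $\varphi(y;\mu,v)$ be the normal density with mean $\mu$ and variance $v$. The conditional density of $Y$ is

$$
f_\psi(y\mid u,x)=\sum_i\pi_i(u)\,\varphi\{y;\mu_i(u)+x\beta_i(u),v_i(u)\},\qquad \sum_i\pi_i(u)=1. \tag{1}
$$

We call $(\pi_i,\mu_i,\beta_i,v_i)$ a component of $\psi$, and $\beta_i$ its effect.

Write $\|\cdot\|$ for the $L_2[0,1]$ norm. For $s>1$ and $\ell=\lceil s\rceil-1$, the Hölder norm is

$$
|f|_s=\max_{k\le\ell}\|f^{(k)}\|_\infty+\sup_{u\ne u'}\frac{|f^{(\ell)}(u)-f^{(\ell)}(u')|}{|u-u'|^{s-\ell}} .
$$

Fix integers $K>C\ge1$, put $m=K-C+1\ge2$, and fix positive constants $L,B,\pi_*,\delta$. Consider the following conditions.

**(M.1)** Each of $\pi_i,\mu_i,\beta_i,v_i$ has Hölder norm at most $L$.

**(M.2)** $\pi_i\ge\pi_*$, $v_i\ge1/L$ and $|\beta_i|\le B$.

**(M.3)** For every $u$ and $i\ne i'$, either $|v_i(u)-v_{i'}(u)|\ge\delta$ or $|\mu_i(u)-\mu_{i'}(u)|\ge4B+\delta$.

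The class $\mathcal M$ consists of the models with at most $K$ components that satisfy (M.1)–(M.2). The *regular* class $\mathcal R\subset\mathcal M$ consists of those with exactly $C$ components that also satisfy (M.3).

A regular model is *interior* if its first component satisfies (M.1)–(M.2) with $(L/2,B/2,\pi_*/w_*)$ in place of $(L,B,\pi_*)$. Here $w_*>0$ depends only on $m$ and is defined after Lemma 4. To ensure that interior models exist, we assume throughout that

**(M.4)** $L\ge4\max\{1,C(4B+2\delta)\}$ and $\pi_*\le w_*/C$.

For a null class $\mathcal H_0$ and alternatives $\mathcal H_1(\theta)$, let

$$
R_n(\theta)=\inf_T\Big\{\sup_{\psi\in\mathcal H_0}P_\psi(T=1)+\sup_{\psi\in\mathcal H_1(\theta)}P_\psi(T=0)\Big\},
$$

where $T$ ranges over all tests. We call $\theta_n$ the *threshold* if, for every $\alpha\in(0,1)$, there are $c,A>0$ such that $R_n(c\theta_n)\ge1-\alpha$ and $R_n(A\theta_n)\le\alpha$ whenever $np$ is large enough. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $\alpha,s,C,K,L,B,\pi_*,\delta$.

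Finally, put $\zeta_n=n^{-2s/(8ms+1)}$ and $\gamma_n=n^{-1/(4m)}\le\zeta_n$, and define

$$
\rho_n=\operatorname{median}\{(np)^{-1/4},\ \zeta_n,\ (np^2)^{-1/4}\},\qquad
\kappa_n=\operatorname{median}\{(np)^{-1/4},\ \gamma_n,\ (np^2)^{-1/4}\}. \tag{2}
$$

## 3. Estimation and validation

Our procedure fits a regular model to one half of the sample, and uses the other half to look for structure hidden inside the fitted components. Since only orders of magnitude matter, we write as if each half had size $n$.

**Pilot fit.** Let $\mathcal P(h)$ be the partition of $[0,1]$ into $\lceil1/h\rceil$ equal cells. For $x=0,1$, put $\epsilon_x=(np^x)^{-3/10}$. Let $\widehat F_x(\cdot\mid u)$ be the empirical distribution function of the responses that have genotype $x$ and index in the cell of $\mathcal P\{(np^x)^{-1/3}\}$ containing $u$. Let $F^\psi_x(\cdot\mid u)$ be the distribution function of (1).

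Fix a sequence that is dense in $\mathcal R$ for the uniform norm. Let $\widehat\psi$ be its first member satisfying

$$
\sup_{u,y}|F^{\widehat\psi}_x(y\mid u)-\widehat F_x(y\mid u)|\le2\epsilon_x,\qquad x=0,1. \tag{3}
$$

If there is no such member, or some cell is empty, the fit is not validated.

**Scores.** Let $\widehat\varphi^{\,x}_j=\varphi\{\cdot\,;\widehat\mu_j(u)+x\widehat\beta_j(u),\widehat v_j(u)\}$, and let $\partial$ denote differentiation in the mean. For fixed $(u,x)$, the functions

$$
\partial^k\widehat\varphi^{\,x}_j/k!,\qquad 1\le j\le C,\quad 0\le k\le4m,
$$

are linearly independent, as a comparison of their tails shows. Let $g^x_{jk}(\cdot\,;u)$ be the dual basis of their span in $L_2(\mathbb R)$.

For observation $l$ of the second half and an interval $I$, put

$$
Z^x_{jk,l}=\frac{1\{X_l=x\}}{P(X=x)}\,g^x_{jk}(Y_l;U_l),\qquad
\widehat G^x_{jk}(I)=\frac1{n|I|}\sum_{l:\,U_l\in I}Z^x_{jk,l}.
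$$

We use two contrasts between genotypes,

$$
\widehat D_j=\widehat G^1_{j2}-\widehat G^0_{j2},\qquad
\widehat Q_j=\widehat G^2_{j2}-2\widehat G^1_{j2}+\widehat G^0_{j2}.
$$

With $h$ the cell length of $\mathcal P(\zeta_n^{1/s})$, we also use

$$
T_j=\frac1{n(n-1)h}\sum_{l\ne l'}Z^0_{j,2m,l}\,Z^0_{j,2m,l'}\,1\{U_l\text{ and }U_{l'}\text{ lie in the same cell}\}.
$$

**Validation.** For a constant $\Gamma$, the fit is *validated* if the following hold for every $j$.

**(V.1)** $|\widehat G^0_{jk}(I)|\le\gamma_n^{2m-1}/\log n$ for $3\le k\le2m-1$ and all $I\in\mathcal P(\gamma_n^2\log^4n)$.

**(V.2)** $|\widehat G^0_{j,2m}([0,1])|\le\Gamma n^{-1/2}$ and $T_j\le\Gamma\zeta_n^{4m}$.

**(V.3)** $|\widehat D_j([0,1])|\le\Gamma(np)^{-1/2}$ and $|\widehat Q_j([0,1])|\le\Gamma(np^2)^{-1/2}$.

**(V.4)** $|\widehat D_j(I)|\le\Gamma\gamma_n^2$ for all $I\in\mathcal P(\gamma_n^{1/s})$. This check is made only when

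$$
np\ge n^{(4s+1)/(4ms)}\log n. \tag{4}
$$

## 4. Large-sample theory

All statements refer to the setting of Section 2. The proofs are given in Appendix B.

**Theorem 1** *(Validated estimation). For each $\alpha\in(0,1)$ there are constants $\Gamma$ and $A$ such that the following hold when $np$ is large enough.*

*(i) For every $\psi\in\mathcal R$, with probability at least $1-\alpha$, the fit is validated and, after relabelling, $\max_j\|\widehat\beta_j-\beta_j\|_\infty\le A(np)^{-3/10}$.*

*(ii) For every $\psi\in\mathcal M$, with probability at least $1-\alpha$, either the fit is not validated, or the components of $\psi$ can be partitioned into non-empty groups $\mathcal J_1,\ldots,\mathcal J_C$ such that*

$$
\|\beta_i-\widehat\beta_j\|\le A\rho_n\qquad\text{for all }j\text{ and all }i\in\mathcal J_j .
$$

*(iii) In (ii), $\rho_n$ may be replaced by $\kappa_n$ if all intercepts of $\psi$ are constant, or if all its effects are constant and (4) holds.*

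A validated curve $\widehat\beta_j$ therefore describes every subpopulation hidden in the $j$th fitted component, to within order $\rho_n$. The next result shows that this accuracy cannot be improved.

**Theorem 2** *(Sparsity). (i) The threshold for testing*

$$
\mathcal H_0=\{\psi\in\mathcal R:\text{ all }\beta_j\equiv0\}\quad\text{against}\quad
\mathcal H_1(\theta)=\{\psi\in\mathcal M:\max_i\|\beta_i\|\ge\theta\}
$$

*is $\rho_n$.*

*(ii) For each $\alpha\in(0,1)$ there is $c>0$ such that the following holds when $np$ is large enough. For every interior model $\psi^0$ with $\beta_1\equiv0$, there is a finite family in $\mathcal M$ whose average sample law is within $\alpha$ of that of $\psi^0$ in total variation. Each member splits the first component of $\psi^0$ into at most $m$ parts, one of which has an effect of norm at least $c\rho_n$.*

Part (ii) limits any extension of Theorem 2(i) of Khalili et al. (2023). Suppose that a procedure, under $\psi^0$, removes the SNP from the first component with probability tending to one. It then reaches the same conclusion, with probability at least $1-\alpha-o(1)$, in a model where a fixed fraction of that subpopulation has an effect of size $c\rho_n$. This holds for every choice of penalty, bandwidth and order criterion.

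We now turn to age dependence, measured by $V(\beta)=\inf_{b\in\mathbb R}\|\beta-b\|$.

**Theorem 3** *(Age dependence). Let $\mathcal H_1(\theta)=\{\psi\in\mathcal R:\max_jV(\beta_j)\ge\theta\}$.*

*(i) If $\mathcal H_0$ consists of the models in $\mathcal M$ with constant intercepts and constant effects, the threshold is $\kappa_n$.*

*(ii) If $\mathcal H_0$ consists of the models in $\mathcal M$ with constant effects, the threshold is $\kappa_n$ when (4) holds and when $np\le n^{8s/(8ms+1)}$. For the remaining $p$, the lower bound holds with $\kappa_n$ and the upper bound holds with $\rho_n$.*

*(iii) For each $\alpha\in(0,1)$ there is $c>0$ such that the following holds when $np$ is large enough. Take any interior model in which $\beta_2,\ldots,\beta_C$ are constant and $|\beta_1-\bar\beta|_s\le c\kappa_n$ for some constant $\bar\beta$. Its sample law is within $\alpha$, in total variation, of that of a model in $\mathcal M$ with constant effects.*

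Table 1 displays the three regimes. With one extra component, $\kappa_n=n^{-1/8}$ throughout $n^{-1/2}\le p\le n^{-1/4}$. Across this range the expected number of carriers grows from order $n^{1/2}$ to order $n^{3/4}$, with no gain in the rate. Additional smoothness does not reduce $\kappa_n$.

**Table 1.** The three regimes, with $z=\zeta_n$ for $\rho_n$ and $z=\gamma_n$ for $\kappa_n$.

| Allele frequency | Threshold | Governing genotype |
|---|---|---|
| $np^2\ge z^{-4}$ | $(np^2)^{-1/4}$ | two copies |
| $np^2\le z^{-4}\le np$ | $z$ | no copy |
| $np\le z^{-4}$ | $(np)^{-1/4}$ | one copy |

## 5. Examples

The following examples show the mechanism with one extra component.

**Example 1** (A concealed effect). Take a component with variance $1$ and no genetic effect. Divide it into equal parts with intercepts $\mu_1\pm0.2$, effects $\mp0.4$ and variance $0.96$. One copy of the allele exchanges the two parts, so genotypes 0 and 1 have the same response distribution.

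By Gaussian integration, the chi-square divergence of $\frac12N(a,1+b)+\frac12N(-a,1+b)$ from $N(0,1)$ is

$$
(1-b^2)^{-1/2}\exp\Big(\frac{a^2b}{1-b^2}\Big)\cosh\Big(\frac{a^2}{1-b^2}\Big)-1 .
$$

For $b=-0.04$, this is below $10^{-6}$ at $a=0.2$, which covers $x=0,1$. It is below $0.052$ at $a=0.6$, which covers $x=2$. Adding other components, common to both models, cannot increase these divergences.

Take $p=0.05$ and the OCN sample size $n=1704$. The divergence between the sample laws is then below $0.26$. By the Cauchy–Schwarz inequality, every test of level $0.05$ has power at most

$$
0.05+(0.05\times0.95\times0.26)^{1/2}<0.17 .
$$

For comparison, an effect of $0.4$ in a single regression with unit variance would give an expected $z$-score of about $5$.

**Example 2** (Composition imitating age dependence). Suppose that $\beta_1(u)=\bar\beta-2\lambda t(u)$, where $|t(u)|<1$ and $\lambda$ is small. Replace the first component by the two components

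$$
\Big(\pi_1\frac{1\pm t}2,\quad \mu_1+\lambda(\pm1-t),\quad \bar\beta\mp2\lambda,\quad v_1+\lambda^2\frac{t^2\pm2t-3}3\Big).
$$

Both effects are constant. At every age, the first three conditional moments of $Y$ are unchanged for $x=0,1$. For $x=2$, the mean is unchanged and the variance of the subpopulation rises by $8\lambda^2(1-t^2)$.

## 6. Discussion

Allowing extra components changes what a sparse Gaussian FM-VCR fit can establish. For a common allele, both thresholds have order $n^{-1/4}$. For a rare allele, the SNP can act by reflecting a hidden configuration of intercepts, and such a configuration is hard to detect because the variances are unknown.

These results do not contradict the OCN findings. They show that a small age trend in a fitted effect, if it is read as a change within subpopulations, depends on the order being exactly right.

Several limitations remain.

- We have not determined the exact order in the window left by Theorem 3(ii). The two bounds differ there by a factor of at most $n^{1/\{4m(8ms+1)\}}$, which is $n^{1/392}$ for $m=2$ and $s=3$.
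- The procedure of Section 3 is designed to establish attainability. It uses the constants of the model class, and we make no claim about its computational cost.
- Non-Gaussian components and vanishing proportions are not covered.

## References

Chen, H. and Chen, J. (2003). Tests for homogeneity in normal mixtures in the presence of a structural parameter. *Statistica Sinica* **13**, 351–365.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *The Annals of Statistics* **23**, 221–233.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *The Annals of Statistics* **16**, 1390–1420.

Grün, B. and Leisch, F. (2008). Finite mixtures of generalized linear regression models. In *Recent Advances in Linear Models and Related Areas*, 205–230. Physica-Verlag.

Hennig, C. (2000). Identifiability of models for clusterwise linear regression. *Journal of Classification* **17**, 273–296.

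Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *The Annals of Statistics* **44**, 2726–2755.

Huang, M., Yao, W., Wang, S., and Chen, Y. (2018). Statistical inference and applications of mixture of varying coefficient models. *Scandinavian Journal of Statistics* **45**, 618–643.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kalai, A. T., Moitra, A., and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. In *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 553–562.

Kasahara, H. and Shimotsu, K. (2015). Testing the number of components in normal mixture regression models. *Journal of the American Statistical Association* **110**, 1632–1645.

Khalili, A., Liu, P., Nguyen, H., and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

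Khalili, A., Shokoohi, F., Asgharian, M., and Lin, S. (2023). Sparse estimation in semi-parametric finite mixture of varying coefficient regression models. *Biometrics* **79**.

Nguyen, H., Le, D., Rinaldo, A., and Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

Struchalin, M. V., et al. (2010). Variance heterogeneity analysis for detection of potentially interacting genetic loci: method and its limitations. *BMC Genetics* **11**, 92.

Teicher, H. (1963). Identifiability of finite mixtures. *The Annals of Mathematical Statistics* **34**, 1265–1269.

Vaupel, J. W. and Yashin, A. I. (1985). Heterogeneity's ruses: some surprising effects of selection on population dynamics. *The American Statistician* **39**, 176–185.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics* **48**, 1981–2007.

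Zhang, Y. and Zhang, Q. (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.

Zhao, Q., Greenwood, C. M. T., and Zhang, Q. (2026). Varying-coefficient mixture of experts model for dynamic heterogeneous populations: application to mouse cortical development. arXiv:2601.01699.

## Appendix A. Auxiliary lemmas

Define polynomials $H_k$ by $\exp(at+bt^2/2)=\sum_kH_k(a,b)t^k/k!$. Thus

$$
H_1=a,\qquad H_2=a^2+b,\qquad H_3=a^3+3ab,\qquad H_4=a^4+6a^2b+3b^2 .
$$

They satisfy

$$
H_k(\lambda a,\lambda^2b)=\lambda^kH_k(a,b),\qquad \partial_aH_k=kH_{k-1},\qquad H_{k+1}=aH_k+kbH_{k-1}, \tag{A.1}
$$

and $H_k(\cdot,-1)$ is the $k$th Hermite polynomial.

A *configuration* is a list of atoms $(w_i,a_i,b_i)$ with $w_i>0$. We write

$$
S_k=\sum_iw_iH_k(a_i,b_i),\qquad \tau=\max_i\max(|a_i|,|b_i|^{1/2}).
$$

A configuration of $m$ atoms is *flat* if $S_1=\cdots=S_{2m-1}=0$.

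**Lemma 1.** *Let $\varphi=\varphi(\cdot\,;\mu,v)$ with $v\ge1/L$, and let $\tau=\max(|a|,|b|^{1/2})$ satisfy $8L\tau^2\le1$. For each fixed $r$,*

$$
\varphi(\cdot\,;\mu+a,v+b)=\sum_{k=0}^rH_k(a,b)\frac{\partial^k\varphi}{k!}+R,\qquad
\Big(\int|R|\Big)^2\le\int\frac{R^2}{\varphi}\lesssim\tau^{2r+2}.
$$

*Proof.* The recurrence in (A.1) gives $|H_k(a,b)|\le(2\tau)^k\sqrt{k!}$ by induction. The functions $\partial^k\varphi$ are orthogonal in $L_2(dy/\varphi)$, with squared norms $k!\,v^{-k}$. The $k$th term of the infinite series therefore has squared norm at most $(4L\tau^2)^k$. The series converges in this space, and hence in $L_1$. Its Fourier transform identifies its sum as the left-hand side. ∎

**Lemma 2.** *There is $c_0>0$ such that every configuration of at most $m$ atoms, with weights in $[\pi_*,1]$ and $\tau>0$, satisfies $\max_{1\le k\le2m}|S_k|/\tau^k\ge c_0$.*

*Proof.* Zhang and Zhang (2026, Theorem 2.2) prove that $r\ge2$ atoms with positive weights and $S_1=\cdots=S_{2r}=0$ must have $a=b=0$. Their argument uses the fact that a non-zero combination of $r+1$ normal densities changes sign at most $2r$ times; see also Kalai et al. (2010). The same conclusion is immediate for $r=1$. By (A.1) we may normalize $\tau=1$, and the lemma follows by compactness. ∎

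**Lemma 3.** *There are constants $M$ and $A_0$, depending only on $s$, such that the following hold.*

*(i) Let $J\subset[0,1]$ be a union of $M$ consecutive cells of length $h$. If $\sup_J|f|\ge A_0|f|_sh^s$, then $|f|\ge\frac14\sup_J|f|$ throughout one of these cells.*

*(ii) For $0<h\le1$, $\|f'\|_\infty\lesssim\|f\|_\infty/h+|f|_sh^{s-1}$.*

*Proof.* On an interval $J$, a Taylor polynomial $P$ of degree $\ell$ satisfies $|f-P|\le|f|_s|J|^s$ and $|f'-P'|\le|f|_s|J|^{s-1}$. Markov's inequality for polynomials gives $\sup_J|P'|\le2\ell^2\sup_J|P|/|J|$. Taking $|J|=h$ proves (ii).

For (i), take $M=4\ell^2$ and $A_0=8M^s$, so that $|f-P|\le\frac18\sup_J|f|$. On a cell containing a maximizer of $|P|$, we have $|P|\ge\frac12\sup_J|P|\ge\frac7{16}\sup_J|f|$. Hence $|f|\ge\frac5{16}\sup_J|f|$ on that cell. ∎

The next lemma supplies the least favourable models. For $m=2$, the two signs in part (i) are familiar from tests of homogeneity (Kasahara and Shimotsu, 2015).

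**Lemma 4.** *Let $m\ge2$.*

*(i) There are flat configurations $(w,a^+,b^+)$ and $(w,a^-,b^-)$ with the same probability vector $w$, with $S_{2m}=+1$ and $S_{2m}=-1$ respectively, and with $a^-\ne0$.*

*(ii) There are $t_0>0$ and smooth functions $w(t)$ and $b(t)$, $|t|\le t_0$, such that $w(t)$ is a positive probability vector and the atoms $(w_i(t),a_i^--t,b_i(t))$ form a flat configuration.*

*Proof.* Flatness is unaffected by a common factor in the weights, so we normalize them only at the end. We show by induction that there are flat configurations $z^+$ and $z^-$, with the same weights, such that:

- $\pm S_{2m}(z^\pm)>0$ and $a^-\ne0$;
- the derivative of $(S_1,\ldots,S_{2m-1})$ in the variables $(a,b)$ is onto at both $z^+$ and $z^-$;
- its derivative in the variables $(w,b)$ is onto at $z^-$.

**Step 1: (The case $m=2$).** Take $w=(\frac12,\frac12)$ and

$$
a^-=(1,-1),\quad b^-=(-1,-1),\qquad a^+=(0,0),\quad b^+=(1,-1).
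$$

Both configurations are flat, with $S_4(z^-)=-2$ and $S_4(z^+)=3$. Up to positive factors, the derivative columns at $z^-$ are $(0,1,\pm3)$ for $b$, $(1,\pm2,0)$ for $a$, and $\pm(1,0,-2)$ for $w$. At $z^+$ they are $(0,1,0)$ for $b$ and $(1,0,\pm3)$ for $a$. The rank conditions follow.

**Step 2: (Adding a distant atom).** Let $z$ be either configuration for $m$, and put $\sigma=S_{2m}(z)$. The polynomial $H_{2m+1}(\cdot,-1)$ has $m\ge2$ simple positive zeros. Its derivative $(2m+1)H_{2m}(\cdot,-1)$ alternates in sign at these zeros. After rescaling by (A.1), we can therefore choose $\xi=(\xi_1,\xi_2)$ with

$$
\xi_1>0>\xi_2,\qquad H_{2m+1}(\xi)=0,\qquad H_{2m}(\xi)=-\sigma .
$$

Append the atom $(\nu\varepsilon^{2m},\xi_1/\varepsilon,\xi_2/\varepsilon^2)$, and regard $z,\nu,\xi$ as variables. For $\varepsilon>0$, the enlarged configuration is flat exactly when

$$
S_k(z)+\varepsilon^{2m-k}\nu H_k(\xi)=0\quad(1\le k\le2m),\qquad
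\varepsilon S_{2m+1}(z)+\nu H_{2m+1}(\xi)=0. \tag{A.2}
$$

These polynomial equations hold at $\varepsilon=0$, $\nu=1$ and the chosen $(z,\xi)$.

At this point, the first $2m-1$ equations do not involve $(\nu,\xi)$. The last two have derivative $(-\sigma,0)$ in $\nu$, and derivative $(-2m\sigma,0)$ along the scaling direction $(\xi_1,2\xi_2)$. By (A.1), their derivative in $\xi_2$ has second entry

$$
\partial_bH_{2m+1}(\xi)=-\frac{(2m+1)\xi_1H_{2m}(\xi)}{2\xi_2}\ne0 .
$$

The derivative of (A.2) is thus block triangular and onto in $(a,b,\xi)$. For $z=z^-$, it is also onto in $(w,b,\nu,\xi_2)$.

Keep $w$ fixed and $\nu=1$. The implicit function theorem gives solutions of (A.2) for all small $\varepsilon>0$, converging to the starting point as $\varepsilon\to0$. The rank conditions and $a^-\ne0$ persist by continuity. Using the same $\varepsilon$ for $z^+$ and $z^-$ keeps their weights equal.

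For the enlarged configuration, $S_{2m+2}=\varepsilon^{-2}H_{2m+2}(\xi)+O(1)$. At the starting point, (A.1) gives $H_{2m+2}(\xi)=-(2m+1)\xi_2\sigma$, which has the sign of $\sigma$. This completes the induction.

**Step 3: (Conclusion).** Normalizing the weights and rescaling by (A.1) gives (i) and preserves the rank conditions. The implicit function theorem in the variables $(w,b)$, followed by normalization of the weights, gives (ii). ∎

We let $w_*\in(0,1/4]$ be a lower bound for all the weights in Lemma 4.

## Appendix B. Proofs

### Proof of Theorem 1

All bounds below are uniform over $\psi\in\mathcal M$ as $np\to\infty$. For a function $G$ of $u$, we write $G(I)$ for its average over $I$.

**Step 1: (Grouping the components).** Fix $x\in\{0,1\}$ and put $N=np^x$. By Chernoff's bound, with probability tending to one, each cell used for $\widehat F_x$ contains at least $cN^{2/3}$ observations of genotype $x$. Within a cell, $F^\psi_x$ varies by $O(N^{-1/3})$. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound show that the event

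$$
\Omega_1=\Big\{\sup_{u,y}|\widehat F_x-F_x^\psi|\le\epsilon_x\ \text{ for }x=0,1\Big\}
$$

has probability tending to one. On $\Omega_1$, the pilot exists if $\psi\in\mathcal R$.

From now on, condition on a first half-sample in $\Omega_1$ for which the pilot exists. By (3),

$$
\sup_{u,y}|F_x^\psi-F_x^{\widehat\psi}|\le3\epsilon_x,\qquad x=0,1. \tag{B.1}
$$

The conditional mixtures have parameters in a compact set and weights at least $\pi_*$, and normal mixtures are identifiable (Teicher, 1963). Thus (B.1) implies that the true and fitted sets of mean–variance pairs are at Hausdorff distance $o(1)$, for every $u$ and for $x=0,1$.

By (M.3), the fitted pairs are $\delta$-separated. Each true component is therefore close to exactly one fitted component, and by continuity this component does not depend on $u$. Nor does it depend on $x$. Indeed, closeness to $j$ at $x=0$ and to $j'$ at $x=1$ gives

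$$
|\widehat v_j-\widehat v_{j'}|=o(1),\qquad |\widehat\mu_j-\widehat\mu_{j'}|\le2B+o(1),
$$

so that $j=j'$ by (M.3).

We obtain non-empty groups $\mathcal J_1,\ldots,\mathcal J_C$, each with at most $K-C+1=m$ members. For $i\in\mathcal J_j$, put

$$
a_i=\mu_i-\widehat\mu_j,\qquad d_i=\beta_i-\widehat\beta_j,\qquad b_i=v_i-\widehat v_j .
$$

These functions are uniformly $o(1)$. Let $S^x_{jk}(u)$ and $\tau^x_j(u)$ be the quantities $S_k$ and $\tau$ for the configuration $(\pi_i,a_i+xd_i,b_i)_{i\in\mathcal J_j}$.

**Step 2: (Means of the scores).** For $x=0,1,2$, the fitted pairs range over a compact set of $\delta$-separated tuples. The Gram matrices defining the dual bases therefore have uniformly bounded inverses. Hence $g^x_{jk}$ is bounded and has bounded total variation in $y$, uniformly in $u$.

Let $G^x_{jk}(u)=E(Z^x_{jk,l}\mid U_l=u)$. Duality and Lemma 1 with $r=4m$ give, for $1\le k\le2m$,

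$$
G^x_{jk}=S^x_{jk}+O\Big\{\max_{j'}(\tau^x_{j'})^{4m+1}\Big\}.
$$

These scores have mean zero under $\widehat\psi$. Integration by parts and (B.1) thus give $|G^x_{jk}|\lesssim\epsilon_x$ for $x=0,1$. Applying Lemma 2 to the group with the largest $\tau^x_j$, we obtain

$$
\max_j(\tau^x_j)^{2m}\lesssim\epsilon_x . \tag{B.2}
$$

Since $a_i+2d_i=2(a_i+d_i)-a_i$, this also holds for $x=2$ if we set $\epsilon_2=\epsilon_1$. Consequently,

$$
|G^x_{jk}-S^x_{jk}|\lesssim\epsilon_x^2\quad(x=0,1,2),\qquad |S^x_{jk}|\lesssim\epsilon_x\quad(x=0,1). \tag{B.3}
$$

The variances cancel in the two contrasts:

$$
D_j:=S^1_{j2}-S^0_{j2}=\sum_{i\in\mathcal J_j}\pi_i(d_i^2+2a_id_i),\qquad
Q_j:=S^2_{j2}-2S^1_{j2}+S^0_{j2}=2\sum_{i\in\mathcal J_j}\pi_id_i^2 . \tag{B.4}
$$

**Step 3: (Sampling errors and part (i)).** Both $|Z^x_{jk,l}|$ and its second moment given $U_l$ are $O(p^{-x})$. Hence $\operatorname{Var}\widehat G^x_{jk}(I)\lesssim(np^x|I|)^{-1}$. Bernstein's inequality gives

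$$
P\{|\widehat G^x_{jk}(I)-G^x_{jk}(I)|>t\}\le2\exp(-c\,np^x|I|t^2),\qquad 0<t\le1 .
$$

At a fixed fraction of the threshold, the exponent has order $\log^2n$ for (V.1). For (V.4) it is at least $c\Gamma^2\log n$, by (4).

For the quadratic statistic, $ET_j=h\sum_IG^0_{j,2m}(I)^2$. Its kernel has second moment $O(1/h)$, and the first projection of the kernel has second moment $O(ET_j)$. Since $n^{-2}=\zeta_n^{8m+1/s}$, the variance formula for a U-statistic gives

$$
\operatorname{Var}T_j\lesssim\frac{ET_j}n+\frac1{n^2h}\lesssim\zeta_n^{4m}(ET_j+\zeta_n^{4m}).
$$

Apply union bounds for (V.1) and (V.4), and Chebyshev's inequality for (V.2) and (V.3). For large $\Gamma$, we obtain an event $\Omega_2$ of conditional probability at least $1-\alpha/2$ on which:

- each linear statistic is within half its threshold of its mean;
- $|T_j-ET_j|\le(ET_j+\Gamma\zeta_n^{4m})/2$ for every $j$.

Suppose that $\psi\in\mathcal R$. Each group is then a singleton, and (B.3) with $k=1,2$ gives $|a_i|+|b_i|\lesssim\epsilon_0$ and $|d_i|\lesssim\epsilon_1$. For $k\ge3$, every monomial of $H_k$ has degree at least two, so $|G^0_{jk}|\lesssim n^{-3/5}$ and $ET_j\lesssim n^{-6/5}$. By (B.3) and (B.4), the means of $\widehat D_j$ and $\widehat Q_j$ are $O\{(np)^{-3/5}\}$.

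Each mean is of smaller order than its threshold. For (V.4), this uses $(np)^{-1/2}\le\gamma_n^2$, which follows from (4). The fit is therefore validated on $\Omega_2$, which proves (i).

For the rest of the proof, let $\psi\in\mathcal M$, and suppose that $\Omega_2$ occurs and the fit is validated. Fix $j$, and abbreviate $S_k=S^0_{jk}$ and $\tau=\tau_j^0$. By (B.3), on the respective partitions,

$$
|S_k(I)|\lesssim\gamma_n^{2m-1}/\log n\qquad(3\le k\le2m-1), \tag{B.5}
$$

$$
\Big|\int S_{2m}\Big|\lesssim\gamma_n^{2m},\qquad h\sum_IS_{2m}(I)^2\lesssim\zeta_n^{4m}, \tag{B.6}
$$

$$
\int D_j\lesssim(np)^{-1/2},\qquad \int Q_j\lesssim(np^2)^{-1/2}. \tag{B.7}
$$

**Step 4: (The leading term cannot vanish).** We claim that

$$
|S_{2m}(u)|\ge c_0\,\tau(u)^{2m}\qquad\text{whenever }\tau(u)\ge\gamma_n . \tag{B.8}
$$

By (B.2), $\|b_i\|_\infty\lesssim\epsilon_0^{1/m}$. Since $s>1$, Lemma 3(ii) with $h=\epsilon_0^{1/(2m)}$ gives $\|b_i'\|_\infty\lesssim n^{-c}$ for some $c>0$.

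Take $u$ with $\tau(u)\ge\gamma_n$, and consider its cell in (V.1), which has length at most $\gamma_n^2\log^4n$. Across this cell, $\pi_i$, $a_i$ and $b_i$ change by $o(1)$, $o(\gamma_n)$ and $o(\gamma_n^2)$, respectively. By the homogeneity in (A.1), $S_k$ changes by $o\{\tau(u)^k\}$.

It follows from (B.5) that $S_k(u)=o\{\tau(u)^k\}$ for $3\le k\le2m-1$. The same holds for $k=1,2$ by (B.3), because $\epsilon_0=o(n^{-1/4})$ and $\gamma_n^2\ge n^{-1/4}$. Lemma 2 now gives (B.8).

One consequence is that there is a point $u_0$ with

$$
\tau(u_0)\lesssim\gamma_n . \tag{B.9}
$$

Indeed, if $\tau\ge\gamma_n$ everywhere, the continuous function $S_{2m}$ has one sign by (B.8). Then (B.6) gives $\int\tau^{2m}\lesssim\gamma_n^{2m}$.

**Step 5: (Part (ii)).** Cover $[0,1]$ by blocks of $M$ consecutive cells of $\mathcal P(\zeta_n^{1/s})$, using each cell at most twice. Fix $i\in\mathcal J_j$, and consider a block $J$ with $\sup_J|a_i|\ge\max(4,2LA_0)\,\zeta_n$.

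By Lemma 3(i), this block contains a cell $I$ on which $\tau\ge\frac14\sup_J|a_i|\ge\gamma_n$. By (B.8), $S_{2m}$ has one sign on $I$, and $|S_{2m}(I)|\gtrsim\sup_J|a_i|^{2m}$. Summing over all blocks and using (B.6), we find

$$
\int|a_i|^{4m}\lesssim\zeta_n^{4m}+h\sum_IS_{2m}(I)^2\lesssim\zeta_n^{4m}.
$$

Thus $\|a_i\|\lesssim\zeta_n$. Since $d^2+2ad\ge d^2/2-2a^2$, (B.4) and (B.7) give

$$
\max_{i\in\mathcal J_j}\|d_i\|\lesssim\min\Big\{(np)^{-1/4}+\max_{i\in\mathcal J_j}\|a_i\|,\ (np^2)^{-1/4}\Big\}. \tag{B.10}
$$

The right-hand side is $O(\rho_n)$, which proves (ii).

**Step 6: (Part (iii)).** Suppose first that the intercepts are constant. Within a group, the differences $a_i-a_{i'}$ are then constant, and they are $O(\gamma_n)$ by (B.9). Also $\sum_i\pi_ia_i=S_1=O(\epsilon_0)$. Hence $\|a_i\|_\infty\lesssim\gamma_n$, and (B.10) gives the bound $O(\kappa_n)$.

Suppose next that the effects are constant and (4) holds. Let $\theta=\max_{i,i'\in\mathcal J_j}|\beta_i-\beta_{i'}|$ and $\Pi=\sum_{i\in\mathcal J_j}\pi_i$. Summing over pairs in $\mathcal J_j$, define

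$$
W=\frac1\Pi\sum_{i<i'}\pi_i\pi_{i'}(\beta_i-\beta_{i'})\{\beta_i-\beta_{i'}+2(\mu_i-\mu_{i'})\}.
$$

Apply the identity

$$
\Pi\sum_i\pi_iy_i^2-\Big(\sum_i\pi_iy_i\Big)^2=\sum_{i<i'}\pi_i\pi_{i'}(y_i-y_{i'})^2
$$

to $y=a+d$ and to $y=a$. Together with (B.3), it gives

$$
D_j-W=\{(S^1_{j1})^2-(S^0_{j1})^2\}/\Pi=O(\epsilon_1^2).
$$

By (4), $\epsilon_1\le\gamma_n$. Check (V.4) therefore implies $|W(I)|\lesssim\gamma_n^2$ on every cell of $\mathcal P(\gamma_n^{1/s})$. Because the effects are constant, $|W|_s\lesssim\theta$. Lemma 3(i) then gives $\|W\|_\infty\lesssim\gamma_n^2+\theta\gamma_n$.

On the other hand, (B.9) gives $W(u_0)\ge\pi_*^2\theta^2-O(\theta\gamma_n)$. Hence $\theta\lesssim\gamma_n$. Finally, $\sum_i\pi_id_i=S^1_{j1}-S^0_{j1}=O(\epsilon_1)$, so $\|d_i\|_\infty\lesssim\gamma_n$. Combining this with the second bound in (B.10) proves (iii). ∎

### Two ways of splitting a component

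Both lower bounds replace the first component of a model by parts with relative weights $w_i$. At a given $(u,x)$, let $\varphi$ be the density of the original component. The conditional density changes by $\pi_1\Delta$, where $\Delta$ is the weighted average of the new densities minus $\varphi$. The original conditional density is at least $\pi_1\varphi$, so the conditional chi-square divergence is at most $\int\Delta^2/\varphi$. We bound this integral by Lemma 1.

A *plain split* changes only the effects, by amounts $O(\theta)$ with weighted mean zero. The law at $x=0$ is unchanged, and the first-order term vanishes at $x=1,2$. For one observation, therefore,

$$
\chi^2\lesssim p\theta^4 . \tag{B.11}
$$

A *reflected split* uses a flat configuration $(w,a,b)$ with $\tau\lesssim\theta$, which may depend on $u$. Its components are

$$
(\pi_1w_i,\ \ \mu_1+a_i,\ \ \beta_1-2a_i,\ \ v_1+b_i),\qquad i=1,\ldots,m. \tag{B.12}
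$$

At genotype $x$, the means are displaced by $(1-2x)a_i$. By (A.1) with $\lambda=-1$, the configurations at $x=0$ and $x=1$ are both flat and have the same $S_{2m}$. For these genotypes,

$$
\Delta=S_{2m}\frac{\partial^{2m}\varphi}{(2m)!}+R,\qquad \int\frac{R^2}{\varphi}\lesssim\theta^{4m+2}. \tag{B.13}
$$

At $x=2$ the first-order term still vanishes, so $\int\Delta^2/\varphi\lesssim\theta^4$. For one observation,

$$
\chi^2\lesssim\theta^{4m}+p^2\theta^4 . \tag{B.14}
$$

For $n$ observations the divergence is at most $\exp(n\chi^2)-1$. The total variation distance is at most half the square root of the divergence.

### Proof of Theorem 2

**Step 1: (Upper bound).** Accept $\mathcal H_0$ if and only if the fit is validated and $\max_j\|\widehat\beta_j\|\le\rho_n$. Since $(np)^{-3/10}=o(\rho_n)$, Theorem 1(i) bounds the type I error by $\alpha$. If $\max_i\|\beta_i\|>(A+1)\rho_n$, Theorem 1(ii) bounds the type II error by $\alpha$. As $\alpha$ is arbitrary, this proves the upper bound.

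**Step 2: (The alternatives).** It remains to prove (ii), which implies the lower bound in (i) because of (M.4). Note that

$$
\rho_n=\max\big[(np)^{-1/4},\ \min\{\zeta_n,(np^2)^{-1/4}\}\big].
$$

If the first term is the larger, split the first component into equal parts with effects $\pm c(np)^{-1/4}$ and apply (B.11).

Otherwise, put $\theta=c\min\{\zeta_n,(np^2)^{-1/4}\}$ with $c\le1$. Let $h$ be the cell length of $\mathcal P(\zeta_n^{1/s})$. Fix a non-zero smooth function $q:\mathbb R\to[0,1]$ with compact support in $(0,1/2)$. Assign a sign $\omega_l$ to each cell. On cell $l$, put $z=u/h-l+1$ and, with the configurations of Lemma 4(i), define

$$
a_i(u)=\theta\{q(z)a_i^{\omega_l}+q(z-\tfrac12)a_i^{-\omega_l}\},\qquad
b_i(u)=\theta^2\{q(z)^2b_i^{\omega_l}+q(z-\tfrac12)^2b_i^{-\omega_l}\}.
$$

The two bumps have disjoint supports. The configuration is therefore flat at every $u$, and

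$$
S_{2m}(u)=\omega_l\theta^{2m}\{q(z)^{2m}-q(z-\tfrac12)^{2m}\}. \tag{B.15}
$$

Let $\psi_\omega$ be the resulting split (B.12) of $\psi^0$. It has $K$ components, and $|a_i|_s+|b_i|_s\lesssim\theta h^{-s}\lesssim c$. Thus $\psi_\omega\in\mathcal M$ when $c$ is small. For every $\omega$, the effect of part $i$ has squared norm

$$
4\theta^2\{(a_i^+)^2+(a_i^-)^2\}\int q^2 .
$$

Since $a^-\ne0$, this has order $\theta^2$ for at least one $i$.

**Step 3: (The average likelihood ratio).** Write the likelihood ratio of one observation as

$$
f_{\psi_\omega}/f_{\psi^0}=1+\sum_l(e_l+\omega_lo_l),
$$

where $e_l$ and $o_l$ are supported on cell $l$ and do not depend on $\omega$. In this step, norms and inner products are those of $L_2(P_{\psi^0})$.

By (B.15), the leading term in (B.13) is odd in $\omega_l$ and so does not contribute to $e_l$. Hence

$$
\|e_l\|^2\lesssim h(\theta^{4m+2}+p^2\theta^4),\qquad \|o_l\|^2\lesssim h(\theta^{4m}+p^2\theta^4).
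$$

We have $n\zeta_n^{4m}=\zeta_n^{-1/(2s)}\le h^{-1/2}$ and $n\zeta_n^{4m+2}\le1$. Therefore

$$
n\|e_l\|^2\lesssim c^4h,\qquad n\|o_l\|^2\lesssim c^4h^{1/2}.
$$

Let $\bar P$ be the average of the sample laws over $\omega$, and let $\omega,\omega'$ be independent uniform sign vectors. Using $1+t\le e^t$, we obtain

$$
1+\chi^2(\bar P,P_{\psi^0}^{\,n})\le\prod_lE\exp\big\{n\|e_l\|^2+n(\omega_l+\omega_l')\langle e_l,o_l\rangle+n\omega_l\omega_l'\|o_l\|^2\big\}.
$$

In each exponent, the random part is centred and is $O(c^4h^{1/2})$. By Hoeffding's lemma, each of the $1/h$ factors is at most $\exp\{O(c^4h)\}$. The divergence is thus $O(c^4)$, and a small $c$ proves (ii). ∎

### Proof of Theorem 3

**Step 1: (Upper bounds).** Reject $\mathcal H_0$ if and only if the fit is validated and $\max_jV(\widehat\beta_j)>A\kappa_n$, with $A$ from Theorem 1.

Under the null hypothesis of (i), or that of (ii) together with (4), Theorem 1(iii) places every validated $\widehat\beta_j$ within $A\kappa_n$ of a constant, with probability at least $1-\alpha$. Under $\mathcal H_1(2A\kappa_n)$, Theorem 1(i) gives rejection with probability at least $1-\alpha$, because $(np)^{-3/10}=o(\kappa_n)$.

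For general $p$, the same argument with Theorem 1(ii) gives the upper bound $\rho_n$. If $np\le n^{8s/(8ms+1)}=\zeta_n^{-4}$, then $\rho_n=\kappa_n=(np)^{-1/4}$.

**Step 2: (Part (iii)).** Write $\beta_1=\bar\beta+\theta\eta$, where $\theta=c\kappa_n$ and $|\eta|_s\le1$. Fix a small constant $t_1\le\min(t_0,1/4)$, and put $\lambda=\theta/(2t_1)$.

If $\kappa_n=(np)^{-1/4}$, use the two components

$$
\big(\pi_1(\tfrac12\pm t_1\eta),\ \ \mu_1,\ \ \bar\beta\pm\lambda,\ \ v_1\big).
$$

Their effects are constant, with weighted mean $\bar\beta+2t_1\lambda\eta=\beta_1$. This is a plain split, and (B.11) gives $n\chi^2\lesssim c^4$.

Otherwise, $\kappa_n=\min\{\gamma_n,(np^2)^{-1/4}\}$. Put $t(u)=-t_1\eta(u)$, so that $\beta_1=\bar\beta-2\lambda t$. Apply the reflected split (B.12) to the configuration

$$
\big(w_i(t),\ \ \lambda(a_i^--t),\ \ \lambda^2b_i(t)\big),
$$

which is flat by Lemma 4(ii). The new effects are

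$$
\beta_1-2\lambda(a_i^--t)=\bar\beta-2\lambda a_i^-,
$$

and hence are constant. By (B.14), $n\chi^2\lesssim n\theta^{4m}+np^2\theta^4\lesssim c^4$.

In both cases, the relative weights are at least $w_*$ and differ from constants by $O(t_1)$ in Hölder norm. The remaining parameters change by $O(\lambda)$ in that norm. Choosing first $t_1$ and then $c$ small puts the new model in $\mathcal M$ and makes the total variation distance at most $\alpha$. This proves (iii).

**Step 3: (Lower bounds in (i) and (ii)).** Start from the model

$$
\pi_j=1/C,\qquad \mu_j=j(4B+2\delta),\qquad \beta_j=0,\qquad v_j=1,
$$

and replace $\beta_1$ by $\theta u$. In the second case of Step 2, also subtract $\theta u/2$ from $\mu_1$. By (M.4), the resulting model is interior when $np$ is large, and $V(\beta_1)=\theta/\sqrt{12}$.

Apply Step 2 with $\eta(u)=u$. In the first case, the intercepts are unchanged and constant. In the second case, part $i$ has intercept

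$$
(4B+2\delta)-\theta u/2+\lambda(a_i^-+t_1u)=4B+2\delta+\lambda a_i^-,
$$

which is also constant. The new model belongs to both null classes, and this proves both lower bounds. ∎

## Appendix C. Remarks

**Remark 1.** The lower bounds persist when the model contains further covariates independent of $(U,X)$. The new parts inherit the corresponding coefficients of the split component, and (B.11)–(B.14) do not involve its mean. The upper bounds persist when the further covariates are a fixed number $d-1$ of independent SNPs, as in Example 2 of Khalili et al. (2023). It suffices to keep the individuals with no minor allele at those SNPs, an event of probability at least $4^{-(d-1)}$. This changes $n$ by a constant factor, and the proof uses (4) only up to a constant.

**Remark 2.** Theorem 2 requires an inactive SNP to be removed only at regular models. If its null class is enlarged to all models in $\mathcal M$ with zero effects, and $np^2\to\infty$, the threshold becomes $(np^2)^{-1/4}$.

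For the upper bound, the second difference of $E(Y^2\mid X=x)$ equals $2\sum_i\int\pi_i\beta_i^2$, and it can be estimated with standard error $O\{(np^2)^{-1/2}\}$. For the lower bound, take two equal parts with intercepts $\mu_1\pm\theta$, and compare zero effects with effects $\mp2\theta$. The laws coincide at $x=0,1$. By Lemma 1, their squared Hellinger distance is $O(p^2\theta^4)$ per observation.

**Remark 3.** In the proof of Theorem 2, the parts of the split component coincide between the bumps. This is inessential. Adding $i/n^2$ to the effect of part $i$ makes the parameter curves distinct at every $u$, and changes the sample law by $O(1/n)$ in total variation. The lower bounds therefore also hold among models satisfying the transversality condition (C2) of Khalili et al. (2023).
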